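# Noisy Sorting at the Minimax Rate in Nearly Linear Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the noisy sorting model, the stronger of two items wins a comparison with probability at least $\frac12+\lambda$, and the probabilities are otherwise arbitrary. Mao, Weed and Rigollet found the minimax rate for ranking $n$ items from $N$ random comparisons, using an estimator based on exhaustive search. We attain this rate, up to a universal constant, in expected time $O(N+n\lambda^{-2}\log^C n)$. This is nearly linear in $N$ whenever the rate is nontrivial, however small $\lambda$ is. It is linear once $N$ exceeds the threshold $n/\lambda^2$ by a polylogarithmic factor. The result holds for sampling with and without replacement, and a nearly linear-time version needs no knowledge of $\lambda$.

## 1 Introduction

Rankings are often inferred from unreliable comparisons between a small fraction of all pairs of items. The noisy sorting model assumes little about such data: there is a true order, and each comparison agrees with it with probability at least $\frac12+\lambda$. Since this probability may vary from pair to pair, a stronger item need not have more wins, even in expectation.

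Mao, Weed and Rigollet (2018, Theorem 1) showed that the minimax Kendall tau risk from $N$ random comparisons is of order $n^3/(N\lambda^2)\wedge n^2$. Their estimator searches a net of the symmetric group. They also gave an $\tilde O(n^2)$-time algorithm that loses a factor $\log n\log\log n$. Its guarantee requires constant $\lambda$, sampling with replacement, and the same error probability for all pairs. They asked whether the computational gap can be closed for the general model.

**Our contributions.** We show that the minimax rate can be attained in little more time than it takes to read the data. Our algorithm loses no logarithmic factor in the risk, covers the whole model under both sampling schemes, and runs in time $\tilde O(N+n)$, with no hidden dependence on $\lambda$.

The main obstacle to this running time is conditioning. Pairs with bias of order $\lambda$, which may be as small as $n^{-1/2}$, can be mixed with pairs of constant bias. A convex relaxation must then be solved to relative accuracy $\lambda$, and standard first-order methods pay a power of $1/\lambda$ for this. We first learn the order of the strongly biased pairs and weaken their comparisons artificially. The remaining problem needs only inverse-polylogarithmic accuracy.

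**Related work.** When all pairs are observed, Braverman and Mossel (2008) obtain total displacement $O_\lambda(n)$ in time $n^{O(\lambda^{-4})}$. Geissmann, Leucci, Liu and Penna (2025) obtain $O(n)$ in time $O(n\log n)$ when any pair can be queried. They need the error probability to be a constant below $1/4$, or below $1/11$ if it may vary freely between pairs. Kunisky, Spielman and Yu (2024) find detection and recovery thresholds for a common vanishing bias.

For partial observations, Makarychev, Makarychev and Vijayaraghavan (2013) find a feedback arc set of cost $(1+\delta)\mathrm{OPT}+n\,\mathrm{polylog}\,n$ in a semi-random model, in polynomial time. Under strong stochastic transitivity, the polynomial-time method of Graf, Carpentier and Verzelen (2024) is minimax up to logarithmic factors. We know of no earlier nearly linear-time algorithm with the minimax rate for the general model.

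We adapt several known ideas.

- Our spectral filter follows those of robust statistics (Diakonikolas, Kane, Pensia and Pittas, 2022).
- Boosting on level sets comes from Trevisan, Tulsiani and Vadhan (2009) and Hébert-Johnson et al. (2018). Removing confidently labeled regions under bounded noise appears in Diakonikolas, Gouleakis and Tzamos (2019).
- Our relaxation is a symmetric game, like the maximal lotteries of Fishburn (1984). We control its noise with Grothendieck's inequality, as in Guédon and Vershynin (2016), and solve it in the manner of Arora and Kale (2007), with the sampled matchings of Lattanzi et al. (2011).
- Our sample splitting is related to the cloning of Brennan, Bresler and Huleihel (2018). Shrinking windows are common in the sorting papers above.

**Organization.** Section 2 defines the model, and Section 3 gives the results and the algorithm. Section 4 develops a procedure for labeling pairs. Section 5 proves the main results, and Section 6 lists open problems.

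**Notation.** We write $C,c$ for positive constants that may change from line to line, and $\|\cdot\|$ for the Euclidean and operator norms. Let $\ell=\lceil\log n\rceil$; the symbol $\tilde O$ hides a constant power of $\ell$. We assume that $n$ exceeds a large constant, since the theorems are trivial otherwise. "With high probability" (w.h.p.) means with probability at least $1-n^{-a}$, where the constant $a$ can be made as large as needed.

## 2 Problem formulation

An unknown permutation $\pi^*$ of $[n]$ ranks the items from weakest to strongest. For $\lambda\in(0,\frac12]$, let $\mathcal M_n(\lambda)$ be the set of $M\in[0,1]^{n\times n}$ with $M_{ij}+M_{ji}=1$ and $M_{ij}\ge\frac12+\lambda$ for $i>j$. Comparisons are independent, and $i$ beats $j$ with probability $M_{\pi^*(i),\pi^*(j)}$ for an unknown $M\in\mathcal M_n(\lambda)$.

### 2.1 Sampling models

- $(O_1)$ Each pair is compared once with a known probability $p$, independently. Here we set $N=p\binom n2$.
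- $(O_2)$ We compare $N$ independent uniformly random pairs.

Let $T_{ij}=1$ if $\pi^*(i)>\pi^*(j)$, and $T_{ij}=-1$ otherwise. A *$(p,\gamma)$-sample* on $V\subseteq[n]$ observes each pair in $V$ independently with probability $p$. Its outcomes $Y_{ij}=-Y_{ji}\in\{\pm1\}$ are independent and have means $\mu_{ij}$ with $T_{ij}\mu_{ij}\ge\gamma$. We set $\mu_{ii}=0$. Thus $(O_1)$ gives a $(p,2\lambda)$-sample.

### 2.2 Measures of performance

The Kendall tau distance $d_{\mathsf{KT}}(\pi,\sigma)$ counts the pairs that $\pi$ and $\sigma$ order differently. It is at most $\|\pi-\sigma\|_1$ (Diaconis and Graham, 1977). The input is a list of comparisons. Arithmetic operations and draws from standard distributions have unit cost.

## 3 Main results

### 3.1 The minimax rate in nearly linear time

We assume $N\le n^2/\lambda^2$, so that the target rate is at least $n$. This always holds in model $(O_1)$.

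**Theorem 1.** *There are a universal constant $C$ and a randomized algorithm that, given $\lambda$, returns $\hat\pi$ satisfying, in either sampling model,*
$$\max_{\pi^*}\ \sup_{M\in\mathcal M_n(\lambda)}\mathbb E\,d_{\mathsf{KT}}(\hat\pi,\pi^*)\le C\Big(\frac{n^3}{N\lambda^2}\wedge n^2\Big).\tag{3.1}$$
*Its expected running time is $O(N+n\lambda^{-2}\log^Cn)$.*

**Theorem 2.** *Without knowledge of $\lambda$, the bound (3.1) can be attained in expected time $O((N+n)\log^Cn)$.*

For $\lambda$ bounded away from $\frac12$, (3.1) matches the lower bound of Mao, Weed and Rigollet. Their bound also shows that, in model $(O_2)$ with $N\lambda^2/n$ large, an algorithm that reads $o(N)$ comparisons cannot satisfy (3.1). Hence Theorem 1 is optimal in both risk and time when $N\ge n\lambda^{-2}\log^Cn$.

### 3.2 The sorting algorithm

The algorithm needs fresh data at each stage. Simply partitioning the observed pairs does not provide this in model $(O_1)$. The following lemma does, because the model lets the means vary between pairs.

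**Lemma 3.** *Let $c_1,\dots,c_J>0$ have sum at most $\frac12$. In expected time $O(J)$ plus $O(1)$ per comparison, a $(p,\gamma)$-sample with means $\mu$ can be turned into $J$ pieces with the following property. Conditionally on the earlier pieces, piece $j$ is a $(p_j,c_j\gamma/2)$-sample with $p_j=1-e^{-pc_j}\ge pc_j/2$. Its means lie entrywise between $\frac23c_j\mu$ and $2c_j\mu$.*

For a set $V$ of $m$ items and $i\in V$, let $\theta_i$ be the number of weaker items in $V$, divided by $m$. Our main subroutine estimates these relative ranks.

**Proposition 4.** *Suppose we have a $(p,\gamma)$-sample on $V$, with $m\ge2$ and $\kappa:=pm\gamma^2\ge1$. In expected time $O(pm^2)+\tilde O(m/\gamma^2)$ we can compute $x\in[0,1]^V$ such that, with probability at least $1-m^{-2}$,*
$$\#\{i:|x_i-\theta_i|>2^{-41}\}\le Cm\kappa^{-7/6}.$$

The exponent $7/6$ exceeds one, which makes the errors of the different stages summable.

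Given a $(p,\gamma)$-sample on $[n]$, put $s=\lceil512/(p\gamma^2)\rceil$ and $r_j=2^{36j}s$. Let $J\ge0$ be the first index with $r_J\ge n$. Split the sample with $c_j=1/(4j^2)$, listing the pieces in the order $J,\dots,1$. Start from any permutation $\pi_J$, and do the following for $j=J,\dots,1$.

1. Cut the order $\pi_j$ into consecutive blocks of $r_j$ items, the last possibly shorter. The *window* of a block consists of the block and up to four blocks on each side.
2. Apply Proposition 4 to each window $V$, using piece $j$. For each item $i$ of the corresponding block, set $z_i=o+|V|x_i$, where $o$ is the first position of the window.
3. Sort the $z_i$ to obtain $\pi_{j-1}$.

The output is $\hat\pi=\pi_0$.

## 4 Labeling pairs

We use four standard facts. All dimensions below are polynomial in $n$.

- **(F1)** (Tropp, 2012.) Let $Z_k$ be independent matrices of norm at most $b$. If they are centered and $\|\sum\mathbb EZ_kZ_k^\top\|,\|\sum\mathbb EZ_k^\top Z_k\|\le v$, then w.h.p. $\|\sum Z_k\|\le C(\sqrt{v\ell}+b\ell)$. If they are positive semidefinite, then w.h.p. $\|\sum Z_k\|\le C(\|\sum\mathbb EZ_k\|+b\ell)$.
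- **(F2)** W.h.p., $C\ell/\epsilon^2$ samples from $N(0,\Sigma)$ estimate every $\Sigma_{ab}$ within $\epsilon\sqrt{\Sigma_{aa}\Sigma_{bb}}$, for $\epsilon\in(0,1)$.
- **(F3)** (Grothendieck's inequality.) For vectors $a_i,b_j$,
$$\Big|\sum W_{ij}\langle a_i,b_j\rangle\Big|\le2\max\{u^\top Wv:\ |u_i|\le\|a_i\|,\ |v_j|\le\|b_j\|\}.$$
- **(F4)** (Arora and Kale, 2007.) Let $F_1,\dots,F_I$ be symmetric $d\times d$ matrices of norm at most $K$, with $I\ge\log d$. Let $\rho_r\propto\exp(\nu\sum_{r'<r}F_{r'})$ have trace one, where $\nu=K^{-1}\sqrt{(\log d)/I}$. Then every $\rho^*\succeq0$ of trace one satisfies $\frac1I\sum_r\langle F_r,\rho^*-\rho_r\rangle\le CK\sqrt{(\log d)/I}$.

The result of this section gives each pair a predicted sign, leaves it open (label $0$), or discards it (label $*$).

**Proposition 5.** *For each constant $b\ge1$ there is $C_b$ such that the following holds with $\varepsilon=\ell^{-b}$. Let $G\subseteq V$, $|V|=m$, $\Phi\le\frac12$ and $pm\Phi^2\ge\ell^{C_b}$. From a $(p,0)$-sample on $V$, in expected time $\tilde O(pm^2)$, we can build an implicit matrix $L\in\{1,-1,0,*\}^{V\times G}$, each entry of which is computable in time $\tilde O(1)$. W.h.p.:*

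*(i) The matrix $(\mu_{ij}\mathbf 1\{L_{ij}=0\})$ has norm at most $\Phi m$.*

*(ii) For every $O\subseteq G$, among the rows $i$ for which $T_{ij}$ is constant over $j\in G\setminus O$, all but at most $\varepsilon|O|$ satisfy*
$$\#\{j:L_{ij}\notin\{T_{ij},0\}\}\le\varepsilon m,\qquad\sum_{j:L_{ij}=0}|\mu_{ij}|\le\Phi m.\tag{4.1}$$

With $O=G$, part (ii) concerns all rows. Its form for small $O$ will let us remove rare outliers quickly. The proof uses the following filter.

**Lemma 6.** *Let $A$ be a $k\times m$ matrix with $k,m\le3n$ and with $z$ nonzero entries. Let $\eta\in(0,1)$ and $\delta\ge n^{-C}\|A\|$. In time $\tilde O(z+k+m)$ we can compute a set $H$ of columns and a list $\mathcal Y$ of at most $C\ell^3$ vectors such that w.h.p.:*

*(i) $|H|\le\eta k$, and every $y\in\mathcal Y$ has $\|y\|_\infty\le1$ and $\|y\|^2\le k$.*

*(ii) The rows $a$ with $\max_{y\in\mathcal Y}|\langle a,y\rangle|\le\delta$, restricted to the columns outside $H$, form a matrix of norm at most $\ell^2\delta/\sqrt\eta$.*

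*Proof.* Take an even $q\asymp\ell$ with $m^{1/(q+1)}\le2$, and put $I=C\ell^2$ and $\alpha=I/(\eta k)$. We perform $I$ steps, each setting some rows and columns to zero, and stop early if $A=0$.

For the current $A$, let $Q=A^\top A$ and $\Sigma=Q^q/\operatorname{tr}Q^q$. A sample from $N(0,Q^q)$ costs $q$ sparse products. By (F2), we can therefore estimate $\operatorname{tr}Q^q$ and all $\Sigma_{jj}$ within a factor two.

Add to $H$ the columns whose estimate exceeds $2\alpha$. There are at most $1/\alpha$ of them. Let $E$ project onto the other columns, all of which have $\Sigma_{jj}\le4\alpha$. Add to $\mathcal Y$ a further $C\ell$ samples from $N(0,\sigma^2E\Sigma E)$, where $\sigma^2$ is within a factor two of $c/(\alpha\ell)$. Gaussian tail bounds give (i).

Now set to zero the new columns of $H$ and the rows with $|\langle a,y\rangle|>\delta$ for some new $y$. The new vectors vanish on $H$, so these inner products equal those of the original rows. W.h.p. every surviving row has $\sigma^2a^\top E\Sigma Ea\le2\delta^2$. The matrix $A'$ of surviving rows thus satisfies
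$$\|A'E\Sigma^{1/2}\|_F\le\omega:=C\ell^{3/2}\delta/\sqrt\eta.$$

We claim that $\Psi=\operatorname{tr}Q^{q+1}$ drops by a constant factor if $\|A\|\ge4\omega$. Jensen's inequality gives $\operatorname{tr}(EQE)^{q+1}\le\operatorname{tr}(EQ^{q+1}E)$. So deleting a set of columns lowers $\Psi$ by at least the sum of their $(Q^{q+1})_{jj}$. Applied to $AA^\top$, it shows that deleting a set of rows lowers $\Psi$ by at least the sum of their $a^\top Q^qa$. Doing both lowers $\Psi$ at least as much as doing either.

Suppose first that $\operatorname{tr}((\mathrm{Id}-E)\Sigma)\ge1/16$. Summing over the deleted columns and using Hölder's inequality,
$$\tfrac1{16}\Psi^{q/(q+1)}\le\sum_j(Q^q)_{jj}\le2\Big(\sum_j(Q^{q+1})_{jj}\Big)^{q/(q+1)},$$
and the claim follows. Otherwise,
$$\|A'\Sigma^{1/2}\|_F\le\omega+\|A\|/4\le\|A\|/2,$$
whereas Hölder's inequality gives $\|A\Sigma^{1/2}\|_F^2=\Psi/\operatorname{tr}Q^q\ge\|A\|^2/2$. The deleted rows then carry at least half of $\Psi=\sum_aa^\top Q^qa$, which proves the claim.

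Initially $\Psi\le m(n^C\delta)^{2q+2}$. Hence $I$ steps bring $\|A\|$ below $4\omega\le\ell^2\delta/\sqrt\eta$. ∎

*Proof of Proposition 5.* Set
$$\eta=\varepsilon/\ell^2,\qquad\delta=\eta^2/\ell^4,\qquad K=\lceil4/(\eta\delta^2)\rceil,\qquad\tau=5\ell^2\delta/\sqrt\eta.$$

**Batches.** We reveal at most $I=C\ell^2K$ batches of data. With $\beta=\eta p/(2I)$, assign each observed pair to batch $r\le I$ with probability $\beta(1-\beta)^{r-1}/p$, and to no batch otherwise. Given the past, each unrevealed pair then belongs to the next batch independently with probability $\beta$, and its outcome has mean $\mu_{ij}$. W.h.p. each item lies in at most $\eta m$ revealed pairs.

**Levels.** We process the levels $\phi=1,\frac12,\frac14,\dots$ that exceed $\Phi$. There are at most $\ell$ of them. Row $i$ has a set $U_i$ of open columns, initially $G\setminus\{i\}$; diagonal entries receive $*$.

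At level $\phi$, put $f=\mu/\phi$ and start a predictor at $h=0$. A column $j\in U_i$ is *live* if $\{i,j\}$ is unrevealed and $|h_{ij}|\le1/\eta-1$. Split the live columns into $D_i^+,D_i^-,D_i^0$ according to whether $h_{ij}>\frac14$, $h_{ij}<-\frac14$, or neither. Each item has three residual vectors
$$a_i^\sigma=\tfrac1m(f_i-h_i)\mathbf 1_{D_i^\sigma},\qquad\sigma\in\{+,-,0\},$$
where products of vectors are entrywise.

A level consists of $K$ epochs. An epoch starts with $S=V$ and repeats the following step until $S$ is empty, at most $2\ell$ times.

1. Reveal a batch. Let $A$ be the matrix of the $3|S|$ residual vectors after this batch. Form a sparse estimate $\hat A$ as follows: if $\{i,j\}$ is in the batch and $j$ was in $D_i^\sigma$ before it, the entry in row $(i,\sigma)$ and column $j$ is $\frac{1-\beta}{\beta m}(Y_{ij}/\phi-h_{ij})$.
2. Apply Lemma 6 to $\hat A$ with parameters $\eta$ and $4\delta$, obtaining $H$ and $\mathcal Y$.
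3. Use a second batch, with weight $1/\beta$, to estimate $\langle a,y\rangle$ without bias for all rows $a$ of $A$ and all $y\in\mathcal Y\cup\{\mathbf 1_{G\setminus H}\}$. The live sets are updated only at the end of the step.
4. If an estimate for item $i$ exceeds $2\delta$ in absolute value, take one such $(\sigma,y)$ and add $\pm\delta y\mathbf 1_{D_i^\sigma}$ to $h_i$, with the sign of the estimate. Remove $i$ from $S$.
5. For each other item $i\in S$, if all three of its rows $\hat a$ satisfy $\max_{y\in\mathcal Y}|\langle\hat a,y\rangle|\le4\delta$, record the sets $D_i^\sigma\setminus H$ as a *snapshot* and remove $i$ from $S$.

At the end of the level, each item with at least $K/2$ snapshots picks one uniformly and independently. It assigns the labels $+1$ and $-1$ to the corresponding two sets, keeps the third set open, and assigns $*$ to the rest of $U_i$. Other items assign $*$ to all of $U_i$. Columns still open after the last level receive $0$.

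There are $\tilde O(1)$ steps, and each modifies a row at most once. Any entry of $h$ or $L$ can be computed by replaying them. This gives the stated running times.

**One step.** The matrix $\hat A-A$ is a sum of independent centered terms, one per pair. We may apply (F1) with variance bound $C/(\beta m\eta^2\Phi^2)$ and norm bound $C/(\beta m\eta\Phi)$. For large $C_b$, w.h.p. $\|\hat A-A\|\le\delta/\ell^2$. Likewise, all estimates in step 3 are accurate to $\delta$.

An item that stays in $S$ has a row with $|\langle\hat a-a,y\rangle|>\delta$ for some $y\in\mathcal Y$. The number of such items is at most
$$\delta^{-2}\sum_{y\in\mathcal Y}\|(\hat A-A)y\|^2\le C|S|/\ell\le|S|/2.$$
So in every epoch each item gets either an update or a snapshot.

For a snapshot, let $b_i^\sigma=a_i^\sigma\mathbf 1_{G\setminus H}$. Then $|\langle b_i^\sigma,\mathbf 1\rangle|\le3\delta$, and the vectors recorded in one step form a matrix of norm at most $\tau$. Each snapshot is picked with probability at most $2/K$, and a level has at most $2\ell K$ steps. By the second part of (F1), the picked snapshots satisfy w.h.p.
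$$\Big\|\sum_{i,\sigma}b_i^\sigma(b_i^\sigma)^\top\Big\|\le C\ell\tau^2\le C\eta^3/\ell^3.\tag{4.2}$$
On entries left open, $\mu_{ij}=\phi(mb^0_{ij}+h_{ij})$, where $h$ is taken at the time of the snapshot and $|h_{ij}|\le\frac14$. These entries form a matrix of norm at most $\phi m/2$. At the last level, this proves (i).

**One level.** Call row $i$ *sound* if $\sum_{j\in U_i}|f_{ij}|\le m$ at the start of the level. All rows are sound at the first level. Consider
$$\Gamma_i=\frac1m\sum_{j\in U_i}\big(f_{ij}h_{ij}-h_{ij}^2/2\big).$$
It starts at zero, and each update increases it by at least $\delta^2/2$. For a sound row, $\Gamma_i\le1/\eta-\|h_i\|^2/(2m)$. Such a row therefore has at most $K/2$ updates, and so at least $K/2$ snapshots. It also has $\|h_i\|^2\le2m/\eta$, so at most $8\eta m$ of its columns have $|h_{ij}|>1/\eta-1$. Counting $H$ and the revealed pairs, it receives at most $12\eta m$ new labels $*$.

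Fix $O\subseteq G$, ordered by $\pi^*$. Every interval of $O$ is a disjoint union of $C\ell$ dyadic intervals, and the sizes of all dyadic intervals sum to at most $C\ell|O|$. By Cauchy–Schwarz and (4.2),
$$\sum_{i,\sigma}\ \max_{O'\text{ an interval of }O}\langle b_i^\sigma,\mathbf 1_{O'}\rangle^2\le\eta^3|O|.$$
Hence, outside at most $\eta|O|$ rows, all these inner products are at most $\eta$ in absolute value.

Take a sound row outside this exceptional set for which $T_{ij}$ is constant on $G\setminus O$. Each set $\{j\in G:T_{ij}=\pm1\}$ is an interval of $O$ or the complement in $G$ of one. So each $b_i^\sigma$ has sum at most $2\eta$ in absolute value over either set.

A wrong label $+1$ has $f_{ij}-h_{ij}<-\frac14$, and symmetrically for $-1$. There are thus at most $16\eta m$ new wrong labels. On the new open set,
$$\tfrac1m\sum|f_{ij}|=\tfrac1m\sum T_{ij}f_{ij}\le\tfrac14+4\eta\le\tfrac12,$$
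so the row is sound at the next level. After the last level, this is the second inequality in (4.1). Summing the exceptional rows and faulty labels over the levels proves (ii). ∎

## 5 Proofs of the main results

### 5.1 Proofs of Lemma 3 and Theorems 1 and 2

*Proof of Lemma 3.* We treat the pairs independently. Give a pair a Poisson$(p)$ number of tokens, coupled so that it has tokens only if it is observed. This is possible because $1-e^{-p}\le p$. Each token gets a uniform sign, and gets index $j$ with probability $c_j$ (or no index). Let $Z_j$ be the sign of the first token with index $j$, or $0$ if there is none. The $Z_j$ are independent, symmetric and nonzero with probability $p_j$.

Let $g(z)=\sum c_jz_j$, and let $Y$ be the pair's outcome, with mean $\mu$. Output $Z$ with probability $(1+Yg(Z))/2$, and $-Z$ otherwise. The output has density $1+\mu g(z)$ with respect to the law of $Z$. Given the earlier coordinates, coordinate $j$ therefore has density
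$$1+\frac{\mu c_jz_j}{1+\mu\sum_{k<j}c_kz_k}.$$
The denominator lies in $[\frac12,\frac32]$, which proves the claim. Only the tokens of observed pairs need to be generated. ∎

*Proof of Theorem 1.* Consider first a $(p,\gamma)$-sample, and define
$$\mathcal D_j=\sum_i\big(|\pi_j(i)-\pi^*(i)|-r_j\big)_+ .$$
Then $\mathcal D_J=0$. At stage $j$, let $z_i^*=o+|V|\theta_i$. The difference $|z_i^*-\pi^*(i)|$ is at most the number of items outside the window of $i$ that $\pi_j$ orders wrongly relative to $i$.

The two items of such a pair are more than $4r_j$ positions apart. Charge the pair to the item with the larger displacement $\Delta$. Then $\Delta>2r_j$, and the other item is within $2\Delta$ positions. An item is thus charged at most $4\Delta\le8(\Delta-r_j)$ times, so
$$\sum_i|z_i^*-\pi^*(i)|\le16\mathcal D_j.$$

Let $\varphi(u)=(|u|-r_{j-1}/2)_+$. Since $\varphi$ is convex, sorting minimizes $\sum_i\varphi(z_i-\pi(i))$ over permutations $\pi$. By the triangle inequality,
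$$\mathcal D_{j-1}\le2\sum_i\varphi(z_i-\pi^*(i))\le32\mathcal D_j+2\sum_i\varphi(z_i-z_i^*).$$

A window has size $m\in[r_{j-1},9r_j]$, so its parameter in Proposition 4 is $\kappa\ge2^{36(j-1)}j^{-6}\ge1$. A term of the last sum is at most $m$, and it vanishes if $|x_i-\theta_i|\le2^{-41}$. The windows where the proposition succeeds contribute at most
$$Cnr_jj^72^{-42j}=Cnsj^72^{-6j}.$$
Each window fails with probability at most $m^{-2}$ and then contributes at most $m^2$. Failures thus contribute at most $Cn/r_j$ in expectation. Summing with the weights $32^{j-1}$ gives
$$\|\hat\pi-\pi^*\|_1\le ns+\mathcal D_0\le Cns+\Xi,\qquad\Xi\ge0,\quad\mathbb E\,\Xi\le Cn/s.\tag{5.1}$$
Each item lies in at most nine windows per stage, and $\sum_jp_j\le p$. The expected time is therefore $O(pn^2)+\tilde O(n/\gamma^2)$. This settles model $(O_1)$.

In model $(O_2)$ we may assume $N\ge n$. Keep a Poisson$(N/2)$ number of comparisons. The event that this exceeds $N$ adds at most $n^2e^{-cN}$ to the risk. The pairs now have independent Poisson counts with mean $a=N/(n(n-1))$. If $a\le1$, keeping the first comparison of each pair gives a $(1-e^{-a},2\lambda)$-sample.

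If $a>1$, let $k$ be the largest odd integer at most $a$. A pair has at least $k$ comparisons with probability $p\ge c$, and in that case we keep the majority of the first $k$. As a function of $\mu$, the mean of the majority is odd and has derivative of order $\sqrt k(1-\mu^2)^{(k-1)/2}$. We thus get a $(p,\gamma)$-sample with $\gamma=c(1\wedge\lambda\sqrt k)$. In both cases $p\gamma^2\ge cN\lambda^2/n^2$, $\gamma\ge c\lambda$ and $pn^2\le CN$. ∎

*Proof of Theorem 2.* The reduction from $(O_2)$ does not use $\lambda$, so consider a $(p,\gamma)$-sample with $\gamma$ unknown. Run the algorithm with the guesses $\gamma_k=2^{-k}$, $k\ge0$, up to the first $k$ for which $s_k=\lceil512/(p\gamma_k^2)\rceil\ge n$. The last run is trivial, and the others have $n/\gamma_k^2\le pn^2$. This gives the time bound.

Let $k^*$ be the first index with $\gamma_k\le\gamma$, or the last index if there is none. Then $s_{k^*}\le C/(p\gamma^2)$. By (5.1) and Markov's inequality, there is a constant $C_0$ such that for every $k\ge k^*$ the bound
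$$\|\hat\pi_k-\pi^*\|_1\le C_0ns_k\tag{5.2}$$
fails with probability at most $C/s_k^2$. It always holds at the last index.

Following Lepski's method, output $\hat\pi_k$ for the smallest $k$ such that $\|\hat\pi_k-\hat\pi_{k'}\|_1\le2C_0ns_{k'}$ for all $k'>k$. Let $k^\dagger\ge k^*$ be the first index from which (5.2) always holds. The error is at most $3C_0ns_{k^\dagger}$, and
$$\mathbb Es_{k^\dagger}\le s_{k^*}+\sum_{k\ge k^*}4s_k\cdot C/s_k^2\le Cs_{k^*}.\qquad∎$$

### 5.2 Proof of Proposition 4 for large $\kappa$

Let $C_*$ be a large constant and suppose $\kappa\ge\ell^{C_*}$. Thin the sample so that $\kappa=\ell^{C_*}$. Put $\omega=\ell^{-2}$ and $\varepsilon=\ell^{-4}$.

We call Proposition 5 at most $C\ell^3$ times. Each call uses its own piece from Lemma 3, with equal weights, and takes $\Phi$ to be $\varepsilon$ times the margin of that piece. The hypothesis holds if $C_*$ is large. A call with column set $G$ gives each item a *vote* $\frac1m\sum_{j\in G}L_{ij}$, where $*$ counts as $0$. For a row satisfying (4.1), the vote is within $4\varepsilon$ of $\frac1m\sum_{j\in G}T_{ij}$. We compute all votes within a further $\varepsilon$, w.h.p., by sampling $\tilde O(1)$ columns per row. The total time is $\tilde O(m/\gamma^2)$.

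Since $\frac1m\sum_{j\in V}T_{ij}=2\theta_i-1$, a call with $G=V$ estimates $\theta_i$ within $3\varepsilon$ for all but $\varepsilon m$ items. For $1\le a\le\ell^2$, let $G_a$ contain the items whose estimate lies in $[(a-1)\omega,a\omega)$. Then $|G_a|\ge(\omega-8\varepsilon)m$. For the current groups, define
$$O_w=\bigcup_a\{i\in G_a:|\theta_i-a\omega|>w\omega\}.$$
Initially $|O_2|\le\varepsilon m$.

In each of $\ell$ rounds, compute the votes against every group. Then remove $i$ from $G_a$ if its vote against $G_{a+5}$ is positive or its vote against $G_{a-5}$ is negative, ignoring groups that do not exist.

Suppose that all groups have size at least $\omega m/2$, and let $w\ge2$. If $|\theta_i-a\omega|>w\omega$, then $T_{ij}$ is constant on $G_a\setminus O_w$. Since $\omega/2-2\varepsilon>5\varepsilon$, Proposition 5(ii) shows that the vote of $i$ against $G_a$ has the sign of $\theta_i-a\omega$ for all but $\varepsilon|O_w|$ such pairs $(i,a)$.

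Taking $w=2$ shows that a round removes at most $2\varepsilon m$ items, so the size condition persists. For general $w$, it gives
$$|O_{w+5}^{\rm new}|\le\varepsilon|O_w|.$$
After $\ell$ rounds, $O_{5\ell+2}$ is empty. Vote once more, and let $x_i$ be $\omega$ times the number of positive votes of $i$. W.h.p., $|x_i-\theta_i|\le(5\ell+3)\omega\le2^{-41}$ for every $i$. ∎

### 5.3 Proof of Proposition 4 for small $\kappa$

Now suppose $1\le\kappa<\ell^{C_*}$. Logarithmic losses are affordable in the running time, but not in the error.

**Preconditioning.** Split the sample into two pieces of weight $\frac14$. They have rate $p'\asymp p$, margin $\gamma'=\gamma/8$, and means $\mu^{(1)},\mu^{(2)}$ with $|\mu^{(2)}|\le3|\mu^{(1)}|$ entrywise. Apply Proposition 5 to the first piece, with $G=V$, $b=2C_*$ and $\Phi=\ell^C\gamma$ for a large enough $C$. If $\Phi>\frac12$, set $L=0$ instead. Condition on the first piece and on a successful labeling.

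For pairs observed in the second piece, set
$$\hat B^0_{ij}=\frac1{p'm}\begin{cases}Y_{ij}/\gamma'&\text{if }L_{ij}=0,\\ L_{ij}&\text{if }L_{ij}=\pm1,\end{cases}$$
and set all other entries to zero. Let $\hat B=(\hat B^0-\hat B^{0\top})/2$, $B=\mathbb E\hat B$ and $W=\hat B-B$. These skew-symmetric matrices have the following properties, for some $R=\ell^C$.

- **(B1)** $|B_{ij}|\le C/(\gamma m)$. For $\theta_i>\theta_j$ we have $B_{ij}\ge-1/m$, and $B_{ij}\ge1/m$ with at most $2m^2/\kappa^2$ exceptions.
- **(B2)** The entries of $W$ above the diagonal are independent and centered, with $|W_{ij}|\le C/\kappa$ and variance at most $C/(m\kappa)$.
- **(B3)** $\|B\|\le R$, and w.h.p. $\|\hat B\|\le R$.

Property (B1) follows from Proposition 5(ii) with $O=V$, and (B2) is immediate. For (B3), a dyadic decomposition of the triangle shows that entrywise multiplication by $T$ increases the operator norm by a factor of at most $C\ell$. By Proposition 5(i), the restriction of $|\mu^{(1)}|$ to the open entries has norm at most $C\ell\Phi m$. The same then holds for $\mu^{(2)}$, by entrywise domination. Finally, $\|W\|\le C\ell$ w.h.p. by (F1).

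**A symmetric game.** Let $q=\lfloor\kappa\rfloor\le m$, let $t$ range over $\{1/q,2/q,\dots,1\}$, and put $\bar\theta_i=\lfloor q\theta_i\rfloor/q$. A *configuration* is a family of vectors $e$ and $v_{it}$. We identify it with the Gram matrix $\rho$ of the vectors $e/\sqrt2$ and $v_{it}/\sqrt{2qm}$. For $U\subseteq V$, define
$$X_{ij}(\rho)=\frac1{4q}\sum_t\langle e+v_{it},e-v_{jt}\rangle,\qquad P_U(\rho',\rho)=\frac1m\sum_{i,j\in U}\hat B_{ij}X_{ij}(\rho')X_{ji}(\rho).$$
The form $P_U$ is bilinear, and $P_U(\rho,\rho)=0$ because $\hat B$ is skew-symmetric.

In the true configuration $\rho^*$, the vector $e$ has norm one, and $v_{it}$ equals $e$ if $\theta_i\ge t$ and $-e$ otherwise. Thus $\operatorname{tr}\rho^*=1$ and
$$X_{ij}(\rho^*)=w_{ij}:=(\bar\theta_i-\bar\theta_j)_+.$$
It also satisfies $\frac1m\sum_iv_{it}=\alpha_te$ for a known number $\alpha_t$.

Put $\zeta=(R\kappa^2)^{-2}$. Call $(\rho,U)$ *admissible* if $|U|\ge(1-\zeta)m$ and the following hold.

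- **(A1)** $\|e\|^2$ and all $\|v_{it}\|^2$ with $i\in U$ are within $2\zeta$ of $1$.
- **(A2)** All but $\zeta\gamma m^2$ pairs in $U$ satisfy $\langle e\pm v_{it},e\pm v_{jt}\rangle\ge-2\zeta$ for all $t$ and all four choices of signs.
- **(A3)** $\|\frac1m\sum_{i\in U}v_{it}-\alpha_te\|\le3\zeta$ for all $t$.

For such a pair, set $x_i=\frac1{2q}\sum_t(1+\langle e,v_{it}\rangle)$ for $i\in U$, and $x_i=1$ otherwise. The next lemma says that an inaccurate admissible configuration loses to the truth.

**Lemma 7.** *Outside an event of probability $m^{-3}$, and provided (B3) holds, every admissible pair satisfies*
$$\frac1m\sum_i|x_i-\theta_i|^3\le C\big(P_U(\rho^*,\rho)+C\kappa^{-7/6}\big).$$

*Proof.* Normalize $e$ and the $v_{it}$ with $i\in U$, set $v_{it}=e$ for $i\notin U$, and replace $U$ by $V$. The matrix $(\hat B_{ij}w_{ij})$ is an average of submatrices of $\hat B$, so its norm is at most $R$. Hence $P_U(\rho^*,\rho)$ changes by at most $CR\sqrt\zeta=C\kappa^{-2}$. Each $x_i$ changes by $O(\zeta)$, and (A2) and (A3) now hold on $V$ with tolerance $C\zeta$.

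Fix $t$. Call $i$ *high* if $\theta_i\ge t$, and *low* otherwise. Define
$$s_i=\tfrac12(e+v_{it}),\qquad y_i=\langle s_i,e\rangle=\|s_i\|^2,\qquad Z_{ij}=\langle e-s_i,s_j\rangle,$$
$$\xi_i=s_i-\mathbf 1\{i\text{ high}\}e,\qquad d_i=|\bar\theta_i-t|,\qquad\Lambda_t=\frac1m\sum_id_i^2\|\xi_i\|^2.$$
Note that $\|\xi_i\|^2=|\langle\xi_i,e\rangle|=|y_i-\mathbf 1\{i\text{ high}\}|$. The payoff is the average over $t$ of $\frac1m\sum_{i,j}(B_{ij}+W_{ij})w_{ij}Z_{ij}$.

*The signal.* Always $|Z_{ij}|\le1$. Outside the exceptions in (A2),
$$-C\zeta\le Z_{ij}\le\min(1-y_i,y_j)+C\zeta.$$
The product $(B_{ij}-1/m)w_{ij}(Z_{ij}+C\zeta)$ is nonnegative outside the exceptions in (A2) and (B1). It is at least $-C/(\gamma m)$ on the former and at least $-C/m$ on the remaining ones. Using $\|B\|\le R$ to remove the shift by $C\zeta$, we get
$$\frac1m\sum B_{ij}w_{ij}Z_{ij}\ge\frac1{m^2}\sum w_{ij}Z_{ij}-C\kappa^{-2}.$$

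Let $j$ be low. Then $w_{ij}\le d_j$ for low $i$ and $w_{ij}\ge d_j$ for high $i$. Outside the exceptions in (A2), it follows that
$$(w_{ij}-d_j)\big(Z_{ij}-y_j\mathbf 1\{i\text{ low}\}\big)\ge-C\zeta.$$
By (A3), the second factor sums over $i$ to $O(\zeta m)$. So, up to errors whose sum over $j$ is $O(\zeta m^2)$,
$$\sum_iw_{ij}Z_{ij}\ge y_j\sum_{i\text{ low}}w_{ij}\ge m\|\xi_j\|^2\big(d_j^2/8-q^{-2}\big).$$
The last step uses that each value of $\bar\theta$ is taken at least $m/(2q)$ times. The symmetric argument gives the same bound on $\sum_jw_{ij}Z_{ij}$ for high $i$. Averaging the two bounds yields
$$\frac1m\sum B_{ij}w_{ij}Z_{ij}\ge\Lambda_t/16-C\kappa^{-2}.\tag{5.3}$$

*The noise.* Put $g_j=d_j^{-1}\sum_{i\text{ low}}W_{ij}w_{ij}$ for low $j$, and $g_i=d_i^{-1}\sum_{j\text{ high}}W_{ij}w_{ij}$ for high $i$, with $0/0=0$. These sums involve disjoint sets of pairs and have coefficients in $[0,1]$. Expand $Z_{ij}$ in the $\xi_i$. The constant term vanishes wherever $w_{ij}>0$. Using the skew-symmetry of $W$ in the quadratic term, we obtain
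$$\Big|\sum W_{ij}w_{ij}Z_{ij}\Big|\le\sum_id_i\|\xi_i\|^2|g_i|+\Big|\sum_{i,j}W_{ij}\langle(\bar\theta_i-t)\xi_i,\xi_j\rangle\Big|.\tag{5.4}$$

Let $\psi(k)=k\log(8m/k)$. On $[0,2m]$ it is increasing, concave and at most $C\sqrt{km}$. At most $e^{2\psi(k)}$ vectors in $\{0,\pm1\}^{2m}$ have $k$ nonzero entries. By (B2), Bernstein's inequality and a union bound, with probability at least $1-m^{-3}$,
$$\sum_{i\in S}|g_i|\le C\kappa^{-1/2}\psi(|S|),\qquad|u^\top Wv|\le C\sqrt{kk'/\kappa}+C\kappa^{-1}\sqrt{(k+k')m}.\tag{5.5}$$
This holds for all $t$, all $S\subseteq V$, and all $u,v\in[-1,1]^m$ with support sizes $k,k'$. The event does not depend on the configuration.

Put $\Lambda=\Lambda_t+\kappa^{-3}$. Separating the items according to whether $d_i\le\Lambda^{1/3}$ gives $\sum\|\xi_i\|^2\le Cm\Lambda^{1/3}$. By Cauchy–Schwarz, $\sum d_i\|\xi_i\|^2\le Cm\Lambda^{2/3}$. Integrate the first bound of (5.5) over the level sets of $d_i\|\xi_i\|^2$. By concavity of $\psi$, the first term of (5.4) is at most $Cm\kappa^{-1/2}\Lambda^{2/3}\log(2\kappa)$.

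By (F3), the second term is at most $2u^\top Wv$ for some $u,v\in[-1,1]^m$ with $\|u\|^2\le m\Lambda$ and $\|v\|^2\le Cm\Lambda^{1/3}$. Group the entries by magnitude to write $u=\sum_a2^{-a}u^a$ with $u^a\in[-1,1]^m$ and $0\le a\le\lceil2\log_2\kappa\rceil$, the last group taking all smaller entries. Do the same for $v$. The support sizes satisfy
$$2^{-a}\sqrt{k_a}\le2\sqrt{m\Lambda},\qquad2^{-a}\sqrt{k'_a}\le C\sqrt m\,\Lambda^{1/6}.$$
Applying (5.5) to each pair of groups, and then Young's inequality, gives
$$\frac1m\Big|\sum W_{ij}w_{ij}Z_{ij}\Big|\le C\log^2(2\kappa)\big(\kappa^{-1/2}\Lambda^{2/3}+\kappa^{-1}\Lambda^{1/6}\big)\le\frac{\Lambda_t}{32}+C\kappa^{-7/6}.$$
Here the powers $\kappa^{-3/2}$ and $\kappa^{-6/5}$ from Young's inequality absorb the logarithms.

Together with (5.3), this shows that the payoff is at least $\frac1{32q}\sum_t\Lambda_t-C\kappa^{-7/6}$. Finally, restore the index $t$. We have $|x_i-\bar\theta_i|\le\frac1q\sum_t\|\xi_{it}\|^2$. Separating the thresholds by their distance from $\bar\theta_i$, as we did for the items, gives
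$$|x_i-\theta_i|^3\le\frac Cq\sum_td_{it}^2\|\xi_{it}\|^2+Cq^{-3}.$$
Averaging over $i$ completes the proof. ∎

**Solving the game.** We run (F4) in dimension $qm+1$, with $K=C(q\zeta^{-2}+R\ell)$ and $I=C\ell K^2\kappa^4=\tilde O(1)$ rounds. We view each $F_r$ as a linear function of $\rho$.

The exponent in (F4) has norm $\tilde O(1)$. So a Taylor polynomial $\Pi_r$ of degree $\tilde O(1)$ for the square root of the exponential makes $\Pi_r^2/\operatorname{tr}\Pi_r^2$ agree with $\rho_r$ within $n^{-C}$ in trace norm. We use this matrix as $\rho_r$, which changes (F4) negligibly. By (F2), applying $\Pi_r$ to $\tilde O(1)$ Gaussian vectors gives a sketch that w.h.p. preserves every inner product $\langle a,b\rangle$ of the configuration within $\zeta^3\|a\|\|b\|$.

In each round we run three tests on the sketch, starting from $U=V$.

1. If $|\|e\|^2-1|>\zeta$, reject with $F=\pm\|e\|^2$. If more than $\zeta m/2$ items have $|\|v_{it}\|^2-1|>\zeta$ for some $t$, reject with $F=\frac1m\sum\pm\|v_{it}\|^2$, taking one such $t$ per item. The signs oppose the deviations. Otherwise remove these items from $U$.
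2. Draw $C\ell m/(\zeta\gamma)$ uniform pairs. Among those in $U$ with some $\langle e\pm v_{it},e\pm v_{jt}\rangle<-\zeta$, build a maximal matching greedily. If it has more than $\zeta m/4$ edges, reject with $F$ equal to $1/m$ times the sum of one violated expression per edge. Otherwise remove the matched items from $U$.
3. If $\|\frac1m\sum_{i\in U}v_{it}-\alpha_te\|>2\zeta$ for some $t$, reject with $F$ equal to minus the square of this norm.

In a rejected round, $\|F\|\le Cq$ and $F(\rho^*)-F(\rho_r)\ge\zeta^2/8$. We set $F_r=8F/\zeta^2$, so that the *gain* $F_r(\rho^*)-F_r(\rho_r)$ is at least one. We also set $x^{(r)}=0$.

If no test rejects, then $(\rho_r,U)$ is admissible w.h.p. Only (A2) needs an argument. A fixed set containing more than $\zeta\gamma m^2$ violating pairs contains none of the sampled ones with probability at most $e^{-C\ell m}$. There are $2^m$ sets, and $U$ contains no sampled violating pair by maximality.

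In this case, let $x^{(r)}$ be the vector of Lemma 7, computed from the sketch and clipped to $[0,1]$. Using $\Pi_r$ and the estimated trace, draw a fresh Gaussian vector $z$ with covariance $\chi_r\rho_r$ for some $\chi_r\in[\frac12,2]$. Set
$$F_r=P_U(\,\cdot\,,zz^\top).$$
In the one-dimensional configuration $zz^\top$, the numbers $e$ and $v_{it}$ for $i\in U$ are $O(\sqrt\ell)$ w.h.p. Then $\|F_r\|\le CR\ell$ by (B3). If they are not, we set $F_r=0$, which changes expectations negligibly. Since $P_U(\rho_r,\rho_r)=0$, the conditional expected gain is $\chi_rP_U(\rho^*,\rho_r)$.

Write $G_r$ for the conditional expected gain in round $r$. By (F4) and Azuma's inequality, w.h.p. $\frac1I\sum_rG_r\le C\kappa^{-2}$. By Lemma 7, rounds of both kinds satisfy
$$\frac1m\sum_i|x_i^{(r)}-\theta_i|^3\le CG_r+C'\kappa^{-7/6}.$$
Output $x=\frac1I\sum_rx^{(r)}$. By convexity, $\frac1m\sum_i|x_i-\theta_i|^3\le C\kappa^{-7/6}$, and Markov's inequality gives the bound in Proposition 4. The total failure probability is at most $m^{-2}$.

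Each $F_r$ either has rank one or has $\tilde O(m+z_0)$ nonzero entries, where $z_0$ is the number of nonzero entries of $\hat B$. We have $\mathbb Ez_0\le pm^2=\tilde O(m/\gamma^2)$, and the tests take time $\tilde O(m/\gamma)$ per round. The expected running time is therefore $\tilde O(m/\gamma^2)$. ∎

## 6 Discussion and open problems

Our constants and the exponent of the logarithm are very large, so the algorithm is not practical as stated. A simple procedure with the same guarantees would be valuable. We also do not know whether time $O(N)$ suffices when $N\lambda^2/n$ is at most polylogarithmic.

The proof allows arbitrary comparison probabilities, but it requires them to be fixed before the data are drawn. It does not cover the semi-random adversary discussed by Mao, Weed and Rigollet, who may correct outcomes after seeing them. Attaining the minimax rate against that adversary in nearly linear time remains open. So does attaining the optimal maximum displacement with the same estimator and running time.
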